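\documentclass[aps,onecolumn,notitlepage]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\one}{\mathds{1}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{\textbf{The Lowest Temperature that Operator Score Matching Can Report}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Operator score matching learns a quantum Hamiltonian from its Gibbs state by minimizing a loss built from nested commutators, cut off at a depth $d$. Experiments on spin chains suggest that the depth needed is independent of the number of sites $n$ and proportional to the inverse temperature $\beta$. Here, we ask what the estimator returns when the depth is fixed and the sample is cooled, and we answer this for the ferromagnetic Ising model in longitudinal and transverse fields. Up to constant factors, the reported inverse temperature is $\min\{\beta,\kappa_d\}$, where $\kappa_d=\max\{1+\log d,\,d/n\}$ on a chain and $\kappa_d=\max\{1,\,d/n\}$ in two or more dimensions. The depth needed at low temperature is therefore $e^{\Theta(\beta)}$ on a long chain and $\Theta(\beta n)$ in higher dimensions, even with exact expectation values. The same ceiling applies when all couplings are fitted. The main tool is a lower bound on the thermal norm of nested commutators that is uniform in the volume and in the temperature, down to the ground state. It follows from Lee--Yang theory and needs no weak-coupling assumption.
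\end{abstract}

\maketitle

\section{INTRODUCTION}

A local Hamiltonian is determined by its Gibbs state, and much is now known about the cost of recovering it. Anshu et al.~\cite{AAKS} proved that polynomially many copies suffice. Haah et al.~\cite{HKT} found an optimal algorithm at high temperature, and Bakshi et al.~\cite{BLMT} reached polynomial time at every fixed temperature. On lattices, the algorithm of Chen et al.~\cite{CAN} is nearly optimal, and more recent methods test stationarity under Gibbs samplers~\cite{Berg,Yang}. These low-temperature guarantees rely on large semidefinite programs or on quasi-local observables defined through time evolution.

Shukla, Jayakumar, and Lokhov~\cite{SJL} proposed a simpler method, modeled on classical score matching~\cite{Hyv}. Their \emph{operator score} is $F-e^{-H}Fe^{H}$ for a single-site operator $F$. Truncating its Taylor series at depth $d$ gives a loss that is a polynomial in the unknown couplings, with local expectation values as coefficients. From experiments on chains, they concluded that the depth needed depends on the local degree and the interaction strength but not on the system size. On four sites they also found it to grow linearly with $\beta$. Concurrently, Dong and Leng~\cite{DL} studied a family of quantum scores and proved high-temperature guarantees for its symmetric member.

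The score contains an evolution in imaginary time, which is known to be delicate. On a chain, this evolution is entire~\cite{Araki}. In two dimensions, Bouch~\cite{Bouch} found a model where it diverges in finite time, and fast growth of nested commutators is expected to be typical~\cite{Parker,AD}. The closest result to ours is due to Cao~\cite{Cao}, who proved the maximal growth rate for quantum Ising models at infinite temperature; see also Ref.~\cite{Sirker}.

These lower bounds do not determine the behavior of the estimator. They concern the operator norm or the Hilbert--Schmidt norm, whereas the loss uses the thermal norm, which at low temperature is dominated by low-energy states. The difference can be large. In an XXZ model with a fully polarized ground state, the nested commutators of a single-site operator create at most one magnon, so their ground-state norms grow only exponentially in every dimension. Moreover, a lower bound on the growth rate gives no obstruction if it deteriorates faster than $1/\beta$.

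In this work, we treat the truncated estimator as a thermometer and ask for its range: \emph{at a given depth, what is the lowest temperature that it can report?} For the Ising model of Ref.~\cite{SJL} with positive couplings, on $n$ sites in $D$ dimensions, we prove that the reported inverse temperature satisfies
\begin{equation}
\hat\beta_d\asymp\min\{\beta,\kappa_d\},\qquad
\kappa_d:=\begin{cases}\max\{\log(ed),\,d/n\},&D=1,\\ \max\{1,\,d/n\},&D\ge2.\end{cases}
\label{eq:main}
\end{equation}
The implied constants are independent of $\beta$, $d$, and $n$. On a chain, a size-independent depth thus exists, but it is exponential in $\beta$. In two or more dimensions, all depths $d\le n$ share one ceiling. We also show that the ceiling remains when every coupling is a free parameter.

The proof starts from Cao's observation that the nested commutators have nonnegative coefficients in a suitable Pauli basis. The Gibbs state takes both signs on this basis. Our main technical step is to construct a functional that is positive on the whole basis and is nevertheless controlled by the thermal norm, uniformly in $\beta$ and $n$. In particular, Cao's growth rates hold in the ground state.

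\section{LEARNING PROBLEM AND TRUNCATED SCORES}

\subsection{Problem formulation}

Let $\Lambda=\{1,\dots,L\}^D$ with open boundaries, $L\ge2$, and $n=L^D$. We consider
\begin{equation}
H_\theta=-\sum_{\langle i,i'\rangle}J_{ii'}Z_iZ_{i'}-\sum_iB_iZ_i-\sum_i\Gamma_iX_i=-\sum_{g\in\cG}\theta_g\,g ,
\end{equation}
where $\cG$ is the set of terms $Z_iZ_{i'}$, $Z_i$, $X_i$. Fix $K\ge1$. The true parameters and the data state are
\begin{equation}
\theta^*=\beta u,\qquad u\in[1,K]^{\cG},\qquad\beta\ge1,\qquad\rho=e^{-\beta H_u}/\Tr e^{-\beta H_u}.
\end{equation}
The couplings may vary from site to site. Throughout, $c$ and $C$ denote positive constants that depend only on $D$ and $K$ and may change between occurrences. The same dependence is allowed in $\asymp$ and $\Theta$.

\textbf{The loss.} Write $\|O\|_\rho^2=\Tr(\rho\,O^\dagger O)$, and let $[H,F]_j$ be the $j$-fold nested commutator. The truncated score and loss of Ref.~\cite{SJL} are
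\begin{align}
\sD^{(d)}_FH_\theta&=\sum_{j=1}^d\frac{(-1)^{j+1}}{j!}[H_\theta,F]_j,\\
\cL_d(\theta)&=\sum_F\Big(\|\sD^{(d)}_FH_\theta\|_\rho^2-2\,\mathrm{Re}\Tr\big(\rho\,[F,\sD^{(d)}_FH_\theta]\big)\Big).
\label{eq:loss}
\end{align}
The directions $F$ are $X_o$ and $Z_o$ for all $o\in\Lambda$. The sign of $F$ does not affect the loss, and we use $-X_o$ in place of $X_o$. All expectation values are exact. Note that $\cL_d(0)=0$.

\textbf{Two scales.} With $\kappa_j$ as in Eq.~\eqref{eq:main}, put $w_j:=j/\kappa_j$. Thus $w_j=\min\{j/\log(ej),n\}$ on a chain, and $w_j=\min\{j,n\}$ otherwise. Both sequences are nondecreasing and at least $1$, and $w_{j+1}\le2w_j$.

\subsection{A sign-free expansion}

A \emph{string} is an operator
\begin{equation}
P=\prod_{i\in I}(-X_i)\prod_{i\in I'}Z_i,\qquad I,I'\subseteq\Lambda .
\end{equation}
We call the sites of $I$ \emph{active}. The strings form a basis, and for $O=\sum_Pc_PP$ we write $|O|_1=\sum_P|c_P|\ge\|O\|$.

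If $g\in\cG$ anticommutes with $P$, then $[-g,P]$ is twice a string. Indeed, it equals $2(-X_i)P$ when $g=X_i$, and $2Pg$ when $g$ is diagonal. This is the positivity found in Ref.~\cite{Cao}.

Fix $F\in\{-X_o,Z_o\}$. A \emph{path} of length $j$ is a sequence $\gamma=(g_1,\dots,g_j)$ in $\cG$ such that each step $g_t$ anticommutes with $g_{t-1}\cdots g_1F$. Let $P_\gamma$ be the string proportional to $g_j\cdots g_1F$. It is never the identity. For $v\in[1,K]^\cG$,
\begin{equation}
[H_v,F]_j=\sum_\gamma\Big(\prod_{t=1}^j2v_{g_t}\Big)P_\gamma .
\label{eq:paths}
\end{equation}
The sites \emph{visited} by $\gamma$ are $o$ and the supports of its steps. They form a connected set of at most $j+1$ sites that contains the support of $P_\gamma$.

\begin{lemma}[Counting paths]\label{lem:count}
For all $j\ge1$:
(a) The number of paths of length $j$ lies between $(cw_j)^j$ and $(Cw_j)^j$.
(b) For every $\eta>0$ there is $M=M(\eta,D)$ such that at most $(\eta w_j)^j$ of these paths visit more than $Mw_j$ sites.
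\end{lemma}

The ideas behind this lemma come from Refs.~\cite{Bouch,AD,Cao}. We need it for every length, volume, and starting site, so we give a proof in Appendix~\ref{app:count}.

\subsection{A positive functional controlled by the thermal norm}

The terms of Eq.~\eqref{eq:paths} interfere in $\|\cdot\|_\rho$. The following proposition limits this interference.

\begin{proposition}\label{prop:phi}
There is a linear functional $\varphi$ on operators, depending on $\rho$, with $\varphi(\one)=1$ and the following properties.

(i) For every string, $\varphi(P)>0$. If $P$ and $P'$ differ at one site, then $\varphi(P')\le C\varphi(P)$.

(ii) For every $\eta\in(0,1)$ there is $C_\eta=C_\eta(D,K)\ge1$ with the following property. If $O$ is a linear combination of strings, each supported inside some connected set that contains $o$ and has at most $k$ sites, then
\begin{equation}
|\varphi(O)|\le C_\eta^k\,\|O\|_\rho+\eta^k\,|O|_1 .
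\label{eq:phi}
\end{equation}
\end{proposition}

The functional is $\varphi(O)=\langle-^n|O\rho|0^n\rangle/\langle-^n|\rho|0^n\rangle$. The Cauchy--Schwarz inequality alone bounds it by $C^n\|O\|_\rho$, and the point of Eq.~\eqref{eq:phi} is that $n$ is replaced by $k$. The proof is in Appendix~\ref{app:phi}.

Let $\pi(\gamma)=\varphi(P_\gamma)\prod_t2v_{g_t}$, and put $a_j=\varphi([H_v,F]_j)=\sum_\gamma\pi(\gamma)$. By (i), both $\varphi(P_\gamma)$ and $\pi(\gamma)$ lie between $c^j$ and $C^j$. Lemma~\ref{lem:count}(a) then gives
\begin{equation}
(cw_j)^j\le a_j\le(Cw_j)^j,\qquad\big|[H_v,F]_j\big|_1\le C^ja_j .
\label{eq:aj}
\end{equation}
Because the score is an alternating sum, we also need to compare consecutive orders.

\begin{lemma}[Consecutive orders]\label{lem:ratio}
For all $j\ge1$, we have $a_{j+1}\ge c\,w_{j+1}\,a_j$.
\end{lemma}

This is proved in Appendix~\ref{app:ratio} by inserting pairs of steps into a typical path.

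\section{RESULTS}

\subsection{Growth of nested commutators down to zero temperature}

\begin{theorem}\label{thm:growth}
For all $\beta\ge1$, $L\ge2$, $j\ge1$, $u,v\in[1,K]^\cG$, and every direction $F$,
\begin{equation}
(cw_j)^j\le\big\|[H_v,F]_j\big\|_\rho\le(Cw_j)^j .
\end{equation}
The same bounds hold in the ground state of $H_u$.
\end{theorem}

\begin{proof}
The upper bound follows from Eq.~\eqref{eq:aj}. For the lower bound, apply Eq.~\eqref{eq:phi} with $k=j+1$. By Eq.~\eqref{eq:aj}, a small constant $\eta$ makes the last term at most $a_j/2$, so the norm is at least $C_\eta^{-j-1}a_j/2$. For the ground state, let $\beta\to\infty$ at fixed $L$.
\end{proof}

\subsection{The ceiling}

\begin{theorem}\label{thm:ceiling}
For every depth $d\ge1$, every $v\in[1,K]^\cG$, and every $s\ge C\kappa_d$,
\begin{equation}
\cL_d(sv)>\cL_d(0).
\end{equation}
\end{theorem}

Thus, however cold the sample is, the loss prefers the zero Hamiltonian to all of these candidates. None of them minimizes $\cL_d$ over any parameter set containing $0$. None is reached by a method that starts at $0$ and decreases the loss.

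\begin{proof}
Fix $F$, and put $x=s/\kappa_d$, $O=\sD^{(d)}_FH_{sv}$, and $T_j=s^ja_j/j!$. For $1\le j<d$, Lemma~\ref{lem:ratio} gives
\[
T_{j+1}/T_j\ge cs/\kappa_{j+1}\ge cx\ge2,
\]
provided $x$ exceeds a constant. The alternating sum $\varphi(O)=\sum_j(-1)^{j+1}T_j$ is then dominated by its last term. Together with Eq.~\eqref{eq:aj} and $(d/e)^d\le d!\le d^d$, this yields
\[
|\varphi(O)|\ge T_d/2,\qquad|O|_1\le2C^dT_d,\qquad(cx)^d\le T_d\le(Cx)^d .
\]
Apply Eq.~\eqref{eq:phi} with $k=d+1$ and a constant $\eta$ so small that $\eta^k|O|_1\le T_d/4$. We obtain $\|O\|_\rho\ge(cx)^d$. The contribution of $F$ to Eq.~\eqref{eq:loss} is therefore at least
\[
\|O\|_\rho^2-4\|O\|\ge(cx)^{2d}-(Cx)^d ,
\]
which is positive once $x$ exceeds a constant.
\end{proof}

\subsection{The reported temperature}

Suppose now that $u$ is known and only the temperature is fitted. Let $\hat\beta_d$ be any minimizer of $s\mapsto\cL_d(su)$ on $[0,\infty)$.

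\begin{theorem}\label{thm:thermo}
For all $\beta\ge1$, $L\ge2$, and $d\ge1$:

(a) $\cL_d(su)$ has a strictly positive derivative for $s\ge C\kappa_d$.

(b) If $\kappa_d\ge C\beta$, then $|\hat\beta_d-\beta|\le2^{-d/2}$.

(c) $c\min\{\beta,\kappa_d\}\le\hat\beta_d\le C\min\{\beta,\kappa_d\}$.
\end{theorem}

The proof, in Appendix~\ref{app:thermo}, combines Theorem~\ref{thm:growth} with detailed balance. Part (c) is Eq.~\eqref{eq:main}, and part (a) shows that there is not even a local minimum above the ceiling.

\subsection{The required depth}

Following Ref.~\cite{SJL}, let $d^*$ be the smallest depth at which a minimizer has relative error at most $10\%$.

\begin{corollary}\label{cor:depth}
Let $\beta\ge C$. When only the temperature is fitted,
\begin{align}
\min\{e^{c\beta},\,c\beta n\}&\le d^*\le\min\{e^{C\beta},\,C\beta n\}&&(D=1),\\
c\beta n&\le d^*\le C\beta n&&(D\ge2).
\end{align}
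The lower bounds also hold for minimization over any parameter set containing $0$, with the relative error measured in the worst coupling. This includes the uniform three-parameter model and the fully site-dependent model.
\end{corollary}

\begin{proof}
A vector within $10\%$ of $\beta u$ in every entry has the form $0.9\beta v$ with $v\in[1,2K]^\cG$. By Theorem~\ref{thm:ceiling}, applied with $2K$, it can be a minimizer only if $\kappa_d\ge c\beta$. Conversely, $\kappa_d\ge C\beta$ suffices by Theorem~\ref{thm:thermo}(b), since $d\ge\kappa_d$. Solving these two inequalities for $d$ gives the bounds.
\end{proof}

\subsection{The untruncated score}

In two or more dimensions, the exact score $\sD_FH=F-e^{-H}Fe^{H}$ is itself exponentially large in the norm that defines the loss.

\begin{corollary}\label{cor:exact}
Let $D\ge2$ and $\beta\ge C$. For every direction $F$,
\begin{equation}
1+\|\sD_FH_{\theta^*}\|_\rho^2=\Tr\big[(F\rho F)^2\rho^{-1}\big]=e^{\Theta(\beta n)} .
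\end{equation}
\end{corollary}

The proof is at the end of Appendix~\ref{app:thermo}. One spin flip thus moves the Gibbs state by an extensive Petz--R\'enyi divergence of order two. In comparison, the relative entropy of $F\rho F$ with respect to $\rho$ is $\beta\Tr[\rho(FH_uF-H_u)]\le C\beta$.

\section{DISCUSSION}

We have determined the range of temperatures that Taylor-truncated operator score matching can report for the quantum Ising ferromagnet. On chains, Corollary~\ref{cor:depth} shows both behaviors observed in Ref.~\cite{SJL}: the depth stays bounded as the chain grows, and it is linear in $\beta$ on a short chain. These belong to different branches of $\min\{e^{\Theta(\beta)},\Theta(\beta n)\}$, so the linear law does not extend to long chains. On the square lattice, no size-independent depth exists at low temperature. The obstruction is specific to this loss, since the same models can be learned efficiently by other means~\cite{BLMT,CAN}.

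Our results have several limits. They concern the population loss, and we have not optimized the constants. The matching upper bound on the depth is proved only for the one-parameter fit. With site-dependent parameters, we bound the error in the worst coupling and not the average error, and we do not exclude local minima of positive loss. We use both ferromagnetism and a nonzero longitudinal field. Some condition of this kind is needed on a chain, which is a free-fermion model when $B=0$.

Finally, Ref.~\cite{SJL} also mentions the flat polynomials of Ref.~\cite{BLMT} as an alternative to the Taylor series. Theorem~\ref{thm:ceiling} does not cover them. By Corollary~\ref{cor:exact}, however, no size-independent polynomial approximates the exact score in the thermal norm at low temperature when $D\ge2$. A consistency proof for such a loss would need a different starting point. The bounded symmetric score of Ref.~\cite{DL} does not have this divergence.

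\appendix

\section{Counting paths}\label{app:count}

\subsection{Upper bounds in Lemma~\ref{lem:count}}

Each site belongs to at most $2D+2$ terms, and each step touches a site visited earlier. If $D\ge2$ or $w_j=n$, every path visits at most $2w_j$ sites. This gives (b) with $M=2$, and also the upper bound in (a).

It remains to treat $D=1$ and $w:=w_j=j/\log(ej)$. Consider a path that visits exactly $m\le2j$ sites. Put $x_0=o$. Let $x_t$ be the new site visited by $g_t$ if there is one, and otherwise the leftmost site of $g_t$. Record the partition of $\{0,\dots,j\}$ into $m$ classes according to the value of $x_t$, and record which of the four terms at $x_t$ equals $g_t$. These data determine the path, because a new site is adjacent to the interval visited so far and the recorded bond shows on which side. The number of such paths is thus at most $4^jm^{j+1}/m!$.

For $m\le w$ this is at most $(4w)^j$. For $m=yw$ with $y\ge1$, we use $\log(ew)\ge\frac12\log(ej)$ to get
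\[
\log(m!/m)\ge m\log(em)-3m\ge yj/2-6j .
\]
The number of paths is then at most $(4e^6\,ye^{-y/2}\,w)^j$. Summing over the at most $2^j$ values of $m$ proves (b) and the upper bound in (a).

\subsection{Lower bound in Lemma~\ref{lem:count}}

Take a lattice tree with $m$ vertices rooted at $o$, where $2m-1\le j$. If $F=Z_o$, begin with the step $X_o$, so that the root is active. For each other vertex $y$ with parent $x$, apply $Z_xZ_y$ at some time after $x$ has become active, and later apply $X_y$. The first of these steps is allowed because $x$ is active and $y$ is not. The second is allowed because the string then has the factor $Z_y$ at $y$, and it makes $y$ active.

Let $h(y)$ be the size of the subtree rooted at $y$. By the hook formula for forests~\cite{Knuth}, these steps can be ordered in
\[
\frac{(2m-2)!}{\prod_{y\ne o}2h(y)\,(2h(y)-1)}
\]
ways. Afterward, each of the remaining steps, of which there are at least $j-2m+1$, can be $Z_y$ for any of the $m$ active sites.

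On a chain, take an interval of $m=\lceil w_j/2\rceil$ sites and a single ordering. This gives at least $m^{j-2m}\ge(cw_j)^j$ paths, because $m\log m\le j$.

For $D\ge2$, let $m=2^{pD}$ with $p$ maximal subject to $m\le\max\{1,w_j/2^D\}$. Then $m\ge w_j/4^D$, and $\Lambda$ contains a cube of side $2^p$ with a corner at $o$. Identify this cube with $\{0,\dots,2^p-1\}^D$, with $o$ at the origin. Define the parent of $x\neq0$ to be $x-e_i$, where $i$ is the first coordinate of smallest $2$-adic valuation (the valuation of $0$ is infinite).

The route to the root can leave a dyadic subcube of side $2^q$ only from its lowest corner. It then enters the next subcube on an edge through that subcube's lowest corner, and it follows this edge. Hence $h(x)>2^{qD}$ is possible only on such edges, which contain at most $Dm2^{-q(D-1)}$ vertices in total. Therefore
\[
\sum_x\log_2h(x)\le D\sum_{q\ge0}Dm2^{-q(D-1)}\le2D^2m .
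\]
The number of paths is at least $C^{-m}(2m-2)!\,m^{j-2m+1}\ge(cw_j)^j$. \qed

\section{Construction of the positive functional}\label{app:phi}

\subsection{Partition functions with insertions}

In this appendix, $J_{ii'},B_i,\Gamma_i\in[1,K]$ are the entries of $u$. For complex $\lambda$ and $b$, define
\[
H(\lambda,b)=-\lambda\sum J_{ii'}Z_iZ_{i'}-\sum(B_i+b)Z_i-\sum\Gamma_iX_i ,
\]
so that $H(1,0)=H_u$. With $E_{xy}=|x\rangle\langle y|$, let
\[
\cQ=\{E_{00}\}\cup\{E_{00}\pm E_{xy}:xy\ne00\},\qquad
\cZ(Q)=\Tr\Big[\Big(\bigotimes_iQ_i\Big)e^{-\beta H(\lambda,b)}\Big]\quad(Q\in\cQ^\Lambda).
\]
Note that $\one\in\cQ$. Call $(\lambda,b)$ \emph{$C$-regular} if $\cZ(Q)\ne0$ for all $Q$, and $|\cZ(Q')|\le C|\cZ(Q)|$ whenever $Q$ and $Q'$ differ at one site.

We prove regularity in two regions, by established methods. The first uses the contraction technique of Refs.~\cite{Asano,SF,Ruelle}; zero-free radii larger than one also underlie the recent work in Refs.~\cite{WBGL,BGLW,Hofgard}. The second uses a time-sliced polymer expansion of the kind in Ref.~\cite{Yar}. Transferring estimates from a strong field to a weak one by analyticity goes back to Penrose and Lebowitz~\cite{PL}; see Ref.~\cite{RT} for a recent quantum use of Lee--Yang analyticity.

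\subsection{The Lee--Yang region}

\begin{lemma}\label{lem:LY}
The point $(1,b)$ is $C$-regular whenever $\mathrm{Re}\,b\ge-1/2$. If $b$ is also real, then $\cZ(Q)>0$.
\end{lemma}

\begin{proof}
Say that an operator $O$ has \emph{radius} $r$ if $f_O(z,z')=\sum_{x,y}O_{xy}z^xz'^y$ does not vanish when all $|z_i|,|z_i'|<r$. If a one-qubit operator $R$ has radius $r\ge1$, then
\begin{equation}
R_{00}\ne0,\qquad|R_{xy}|\le|R_{00}|/r\quad(xy\ne00).
\label{eq:asano}
\end{equation}
To see this, set $z'=0$, then $z=0$, then $z=z'$, and consider the product of the roots.

Radius $1$ is preserved by tensor products and, by Hurwitz's theorem, by nonzero limits. It is also preserved by nonzero operator products. Indeed, in $f_O(z,\zeta)f_{O'}(\xi,z')$ replace the dependence $R_{00}+R_{10}\zeta_i+R_{01}\xi_i+R_{11}\zeta_i\xi_i$ by $R_{00}+tR_{11}$, one site at a time. For $0<t<1$ this creates no zeros by Eq.~\eqref{eq:asano}, and the limit $t\to1$ is $f_{OO'}$.

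We use two kinds of operators of radius $1$. The first is $e^{tZ_1Z_2}$ with $t\ge0$. Its polynomial is proportional to $(1+\alpha\zeta_1)+\zeta_2(\alpha+\zeta_1)$, where $\alpha=e^{-2t}$ and $\zeta_i=z_iz_i'$, and $|\alpha+\zeta_1|\le|1+\alpha\zeta_1|\ne0$. The second is $e^{tG}$ with $t\ge0$ and
\[
G=\alpha Z+\Gamma e^{-\sigma Z}Xe^{\sigma Z},\qquad\sigma\in\mathbb R,\qquad\mathrm{Re}\,\alpha\ge\Gamma\sinh2|\sigma| .
\]
For this operator, $y=e^{tG}(1,z')^\top$ satisfies
\[
\tfrac{d}{dt}\big(|y_0|^2-|y_1|^2\big)=2\,\mathrm{Re}\,\alpha\,|y|^2-4\Gamma\sinh(2\sigma)\,\mathrm{Re}(\bar y_0y_1)\ge0 .
\]
Hence $|y_0|>|y_1|$, and $y_0+zy_1\ne0$.

Choose $\sigma_0>0$ with $2\sigma_0+K\sinh2\sigma_0\le1/2$. Put $S=\sum_iZ_i$, $\sigma(t)=\sigma_0(2t/\beta-1)$, and
\[
U(t)=e^{-\sigma(t)S}e^{-tH(1,b)}e^{-\sigma_0S}.
\]
Then $U(0)=\one$ and
\[
U'=\Big[\sum J_{ii'}Z_iZ_{i'}+\sum_i\big((B_i+b-2\sigma_0/\beta)Z_i+\Gamma_ie^{-\sigma Z_i}X_ie^{\sigma Z_i}\big)\Big]U .
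\]
Since $\beta\ge1$, the product formula expresses the invertible operator $U(\beta)$ as a limit of products of the two kinds above. So $U(\beta)$ has radius $1$, which means that $e^{-\beta H(1,b)}$ has radius $r=e^{2\sigma_0}>1$.

Tracing one site against an element of $\cQ$ replaces the dependence on that site's two variables by $R_{00}$ or $R_{00}\pm R_{xy}$. By Eq.~\eqref{eq:asano}, this preserves radius $r$ on the remaining sites. Trace out site $i$ last. Then $\cZ(Q)=R_{00}(1+\delta)$, where $R_{00}\ne0$ does not depend on $Q_i$ and $|\delta|\le1/r$. This proves regularity with $C=(r+1)/(r-1)$. For real $b$ the number $\delta$ is real, so all $\cZ(Q)$ have the sign of $\Tr e^{-\beta H(1,b)}$.
\end{proof}

\subsection{The strong-field region}

We use the Koteck\'y--Preiss theorem~\cite{KP} in the following form. Consider finitely many polymers $\chi$ with sizes $|\chi|$, complex activities $\zeta(\chi)$, and a symmetric, reflexive incompatibility relation $\nsim$. Suppose that $\sum_{\chi'\nsim\chi}|\zeta(\chi')|e^{|\chi'|}\le|\chi|$ for all $\chi$. Then the sum of $\prod\zeta(\chi)$ over compatible families is nonzero. Its logarithm is a sum over clusters of polymers, with each term depending only on the activities in its cluster. The terms of the clusters incompatible with a given $\chi$ have total modulus at most $|\chi|$.

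\begin{lemma}\label{lem:KP}
There is $b_0=b_0(D,K)>0$ such that $(\lambda,b)$ is $C$-regular for all $|\lambda|\le2$ and all real $b\ge b_0$.
\end{lemma}

\begin{proof}
Shift each on-site term $h_i$ so that its ground energy is zero. Its gap is at least $2b$, and its ground projector $\Pi_i$ tends to $E_{00}$ as $b\to\infty$. Let $\delta>0$ be a small constant depending on $D$. Choose $\tau\le1/3$ with $e^{2K\tau}-1\le\delta$. Then choose $b_0$ so that $e^{-b_0\tau}\le\delta$ and $q_i:=\Tr(Q_i\Pi_i)\in[1/2,2]$ for all $Q_i\in\cQ$ and $b\ge b_0$.

Cut $e^{-\beta H}$ into $N=\lceil\beta/\tau\rceil\ge3$ slices of duration $t\in[\tau/2,\tau]$. In each slice, group the Dyson series by the set $E$ of bonds that occur:
\[
e^{-tH}=\sum_EW_E\otimes\bigotimes_{i\text{ not covered by }E}(\Pi_i+\Xi_i),\qquad\Xi_i=e^{-th_i}-\Pi_i .
\]
Here $\|W_E\|\le\delta^{|E|}$ and $\|\Xi_i\|\le\delta$. By inclusion--exclusion over subsets of $E$, the operator $W_E$ is a tensor product over the connected components of $E$.

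A \emph{cell} is a pair consisting of a site and a slice. A \emph{defect} is a bond of $E$ in some slice, which occupies two cells, or a factor $\Xi_i$ in some slice, which occupies one. Two defects are adjacent if they occupy cells at the same site in equal or cyclically consecutive slices. This graph has degree at most $6(2D+1)$. The polymers are the connected sets of defects that can occur, and two polymers are incompatible if they contain equal or adjacent defects.

Every unoccupied cell carries the rank-one projector $\Pi_i$, which cuts the trace at that point. The insertion $Q_i$ lies between slices $N$ and $1$. It contributes $q_i$ if both neighboring cells are unoccupied, and otherwise it belongs to the unique polymer occupying one or both of them. The weight of a configuration, divided by $\prod_iq_i$, is therefore a product of activities $\zeta(\chi)$ over its polymers. Here $\zeta(\chi)$ is the normalized weight of $\chi$ alone, and it depends on $Q_i$ only if $\chi$ occupies $(i,1)$ or $(i,N)$.

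A polymer with $|\chi|$ defects touches at most $2|\chi|$ sites. Each site contributes at most a factor $2$ from each of the trace, $\|Q_i\|$, and $1/q_i$. Thus $|\zeta(\chi)|\le(64\delta)^{|\chi|}$. In a graph of bounded degree, the number of connected sets through a vertex grows at most exponentially with their size, so the Koteck\'y--Preiss condition holds for small $\delta$. Every polymer whose activity depends on $Q_i$ is incompatible with the single defect $\Xi_i$ in slice $1$. Changing $Q_i$ therefore changes the logarithm of the polymer sum by at most $2$. This proves regularity with $C=4e^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:phi}}

Let $A=E_{00}-E_{01}\in\cQ$, and put $A_T=\prod_{i\in T}A_i$ for $T\subseteq\Lambda$. Define
\[
\varphi_T(O)=\frac{\Tr(A_TO\,e^{-\beta H(\lambda,b)})}{\Tr(A_Te^{-\beta H(\lambda,b)})},
\]
and let $\varphi$ be $\varphi_\Lambda$ at $(\lambda,b)=(1,0)$. Since $A(-X)=A$ and $AZ=E_{00}+E_{01}$, the operator $A_\Lambda P$ is a tensor product of elements of $\cQ$ for every string $P$. Part (i) now follows from Lemma~\ref{lem:LY}.

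For part (ii), we approximate $\varphi_\Lambda$ by a combination of functionals $\varphi_T$ with $|T|=O(k)$. Fix a string $P$ supported in a connected set $V\ni o$ with $|V|\le k$. We use integers $\ell\ge1$ and $m\ge\max\{k,\ell\}$, which are chosen below.

\textbf{Step 1: Two bounds.} Each $E_{xy}$ is a combination of elements of $\cQ$ with coefficients of total modulus $1$. Expanding $A_TP$ on $V$ in this way shows that, in the regions of both lemmas,
\begin{equation}
|\varphi_T(P)|\le C_1^k\qquad\text{for all }T,
\label{eq:apriori}
\end{equation}
where $C_1=C_1(D,K)$. At $(1,0)$, regularity also gives $\Tr(A_T\rho)\ge c^{|T|}$. By the Cauchy--Schwarz inequality, $|\Tr(A_TO\rho)|\le\|A_T\|\,\|O\|_\rho$. Hence, at this point,
\begin{equation}
|\varphi_T(O)|\le C^{|T|}\|O\|_\rho\qquad\text{for all }O .
\label{eq:CS}
\end{equation}

\textbf{Step 2: Low orders in $\lambda$ are local.} Let $b\ge b_0$, and give each bond its own variable $\lambda_e$. To compute the Taylor coefficient of a monomial that involves the bonds $E$, we may set all other variables to zero. Let $U$ be the union of $V$ and the components of $E$ that meet $V$. The factor belonging to $\Lambda\setminus U$ then cancels between the numerator and the denominator of $\varphi_T(P)$, so the coefficient depends on $T$ only through $T\cap U$.

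Call a function of $T$ \emph{local} if it depends only on $T\cap U$ for some connected $U\ni o$ with $|U|\le2m$. Since $|U|\le k+|E|$, the coefficients of $\lambda^0,\dots,\lambda^{m-1}$ in $\varphi_T(P)$ are sums of local functions.

\textbf{Step 3: An interpolation formula.} Partition $\Lambda$ into blocks using a grid of cubes of side $\ell$, and from now on take $T$ to be a union of blocks. A set $U$ as above is covered by a walk through at most $4m$ sites, and any $\ell$ consecutive sites of this walk meet at most $2^D$ blocks. So $U$ meets at most $p:=2^D\lceil4m/\ell\rceil\le5\cdot2^Dm/\ell$ blocks.

Let $\mathcal F$ consist of all subsets of connected sets of at most $p$ blocks that include the block of $o$. There are at most $(2D+1)^{2p}$ such connected sets, since each is the range of a lazy walk of length $2p$. For a function $f$ on sets of blocks, put $\hat f(Y)=\sum_{T\subseteq Y}(-1)^{\#(Y\setminus T)}f(T)$. M\"obius inversion gives $f(\Lambda)=\sum_Y\hat f(Y)$. Moreover, $\hat f(Y)=0$ if $Y$ contains a block on which $f$ does not depend. Every sum of local functions therefore satisfies
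\begin{equation}
f(\Lambda)=\sum_{Y\in\mathcal F}\hat f(Y)=\sum_{T\in\mathcal F}\alpha_Tf(T),\qquad\sum_T|\alpha_T|\le4^p(2D+1)^{2p}\le C_0^{m/\ell}.
\label{eq:interp}
\end{equation}
The coefficients $\alpha_T$ do not depend on $f$, and $C_0$ depends only on $D$.

\textbf{Step 4: Continuation to the physical point.} Define the remainder
\[
R(\lambda,b)=\varphi_\Lambda(P)-\sum_{T\in\mathcal F}\alpha_T\varphi_T(P).
\]
By Eq.~\eqref{eq:apriori}, we have $|R|\le R_0:=2C_0^{m/\ell}C_1^k$ in both regions. For $b\ge b_0$, the remainder is holomorphic in $|\lambda|<2$, and by Steps 2 and 3 it vanishes to order at least $m$ at $\lambda=0$. The Schwarz lemma gives $|R(1,b)|\le2^{-m}R_0$.

The function $R(1,\cdot)$ is holomorphic and bounded by $R_0$ on the half-plane $\mathrm{Re}\,b>-1/2$. Let $\vartheta>0$ be the harmonic measure of the slit $[b_0,b_0+1]$ in this half-plane, seen from $0$. It depends only on $b_0$. Since $\log|R(1,\cdot)|$ is subharmonic, the two-constants theorem gives
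\[
|R(1,0)|\le2^{-\vartheta m}R_0 .
\]
Choose $\ell$ so that $C_0^{1/\ell}\le2^{\vartheta/2}$. Then take $m=\nu k$, with an integer $\nu\ge\ell$ so large that $2C_12^{-\vartheta\nu/2}\le\eta$. We obtain $|R(1,0)|\le\eta^k$.

The coefficients $\alpha_T$ are the same for all strings in $O$, so
\[
\Big|\varphi(O)-\sum_{T\in\mathcal F}\alpha_T\varphi_T(O)\Big|\le\eta^k|O|_1 .
\]
Each $T\in\mathcal F$ has at most $p\ell^D\le5\cdot2^D\nu\ell^{D-1}k$ sites. Equations~\eqref{eq:CS} and~\eqref{eq:interp} thus bound the sum over $T$ by $C_\eta^k\|O\|_\rho$, which proves (ii). \qed

\section{Comparison of consecutive orders}\label{app:ratio}

We prove Lemma~\ref{lem:ratio}. Write $w=w_j$. By Eq.~\eqref{eq:aj} and $\pi(\gamma)\le C^j$, we can fix a constant $\eta>0$ such that any family of at most $(\eta w)^j$ paths has total weight at most $4^{-j}a_j$. Take $M$ from Lemma~\ref{lem:count}(b), and call a path \emph{narrow} if it visits at most $Mw$ sites.

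\textbf{Appending one step.} Appending a step changes the string on at most two sites, so it changes $\pi$ by a factor between $c$ and $C$. A path that visits $m$ sites has at most $(2D+2)m$ extensions. It has at least one, because $P_\gamma\ne\one$. Treating the narrow paths and the others separately, we find
\begin{equation}
c\,a_j\le a_{j+1}\le C\big(Mw+(j+1)4^{-j}\big)a_j\le Cw_ja_j .
\label{eq:append}
\end{equation}

\textbf{Inserting two steps.} We claim that
\begin{equation}
a_{j+2}\ge c\,w_j^2a_j .
\label{eq:two}
\end{equation}
Fix a constant $0<\epsilon\le M/2$ with $(4D+4)\sqrt{2\epsilon M}\le\eta$, and put $h=\lfloor\epsilon w\rfloor$. If $h<2$, then $w$ is bounded and Eq.~\eqref{eq:append} suffices. So assume $h\ge2$.

Call a time $t$ \emph{crowded} if $t\le h$, or if the support of $g_t$ meets the support of one of $g_{t-h},\dots,g_{t-1}$. Given the earlier steps, a crowded step has at most $(2D+2)2h$ choices. Any step of a narrow path has at most $(2D+2)Mw$ choices. The number of narrow paths with at least $j/2$ crowded times is therefore at most
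\[
2^j(2D+2)^j(2\epsilon w)^{j/2}(Mw)^{j/2}\le(\eta w)^j .
\]
It follows that the paths with at least $j/2$ uncrowded times have total weight at least $a_j/2$.

Take such a path and an uncrowded time $t$, and write $g=g_t$. Choose two of the steps $g_{t-h},\dots,g_{t-1}$, and insert a copy of $g$ immediately before each. These $h$ steps commute with $g$. Hence $g$ anticommutes with the current string throughout this stretch, and the insertions do not affect whether any other step is allowed. The result is a path of length $j+2$ with the same final string and at least the same weight.

The new path and the number $t$ determine the old path and both insertion points, since the inserted steps are the last two occurrences of $g$ before position $t+2$. Thus
\[
j\,a_{j+2}\ge\frac j2\binom h2\frac{a_j}2 ,
\]
which proves Eq.~\eqref{eq:two}.

Combining Eqs.~\eqref{eq:append} and~\eqref{eq:two} gives $cw_j^2a_j\le a_{j+2}\le Cw_{j+1}a_{j+1}$. The lemma follows because $w_{j+1}\le2w_j$. \qed

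\section{Spectral form of the loss}\label{app:thermo}

\subsection{Setup}

Let $|\psi_a\rangle$ be an eigenbasis of $H_u$, with energies $E_a$ and Gibbs weights $p_a$. Define the probability measures
\[
\mu_F=\sum_{a,a'}p_a\,|\langle\psi_{a'}|F|\psi_a\rangle|^2\,\delta_{E_{a'}-E_a},\qquad\mu=\frac1{2n}\sum_F\mu_F .
\]
They obey detailed balance, $\int f(\omega)e^{-\beta\omega}d\mu_F=\int f(-\omega)\,d\mu_F$. For real $f$ and $O=f(\mathrm{ad}_{H_u})F$, we have
\[
\|O\|_\rho^2=\int f^2d\mu_F,\qquad\Tr(\rho[F,O])=\int\big(f(\omega)-f(-\omega)\big)d\mu_F .
\]
Let $q_d(y)=\sum_{j=0}^d(-y)^j/j!$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. Then
\begin{equation}
\ell_d(s):=\frac{\cL_d(su)}{2n}=1+\int\big[q_d(s\omega)^2-2q_d(-s\omega)\big]d\mu=\|q_d(s\omega)-e^{-\beta\omega}\|_\mu^2+\text{const}.
\label{eq:spectral}
\end{equation}

By Theorem~\ref{thm:growth}, the moments $m_j=\|\omega^j\|_\mu$ lie between $(cw_j)^j$ and $(Cw_j)^j$. The cases $j=1,2$ show that $\mu\{c\le|\omega|\le C\}\ge c$. By detailed balance,
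\begin{equation}
\mu([c,C])\ge c,\qquad\mu([-C,-c])\ge ce^{-C\beta}.
\label{eq:mass}
\end{equation}
Put $t_j=s^jm_j/j!$. For a constant $C_2$, we have $t_j\le(C_2s/\kappa_j)^j$ for all $j\ge1$, and $t_j\le(C_2sw_d)^j/j!$ for $j\le d$. Whenever $x:=s/\kappa_d\le1/(2C_2)$, it follows that
\begin{equation}
\|q_d(\pm s\omega)-e^{\mp s\omega}\|_\mu\le2(C_2x)^{d+1},\qquad\|q_d(s\omega)\|_\mu\le e^{d/2}.
\label{eq:taylor}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:thermo}}

\textbf{Part (a).} The sequence $m_j$ is log-convex and $m_0=1$, so $m_j/m_{j-1}\ge m_j^{1/j}\ge cw_j$. For $s\ge C\kappa_d$ this gives $t_j\ge10\,t_{j-1}$ for $1\le j\le d$. Both $q_d(s\omega)$ and $(s/d)\,\partial_sq_d(s\omega)$ are then within distance $t_d/9$ of $(-s\omega)^d/d!$, whose norm is $t_d\ge10$. The same holds with $\omega$ replaced by $-\omega$. Differentiating Eq.~\eqref{eq:spectral} yields $s\,\ell_d'(s)\ge d\,(t_d^2-3t_d)>0$. In particular, a minimizer exists.

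\textbf{Part (b).} Let $\kappa_d\ge2C_2\beta$. By Eq.~\eqref{eq:taylor}, the norm in Eq.~\eqref{eq:spectral} is at most $2^{-d}$ at $s=\beta$, and hence also at $s=\hat\beta_d$. So $\|q_d(\hat\beta_d\omega)-q_d(\beta\omega)\|_\mu\le2^{1-d}$.

For $\omega<0$, the function $s\mapsto q_d(s\omega)$ has slope at least $|\omega|$ on $[0,\infty)$. Equation~\eqref{eq:mass} then gives $|\hat\beta_d-\beta|\le Ce^{C\beta}2^{-d}$. Since $d\ge\kappa_d$, this is at most $2^{-d/2}$ when $\kappa_d/\beta$ exceeds a constant.

\textbf{Part (c).} The upper bound follows from (b) when (b) applies, and from (a) otherwise. For the lower bound, let $\ell_\infty$ be the untruncated loss, obtained by putting $e^{-y}$ in place of $q_d(y)$. By detailed balance and Eq.~\eqref{eq:mass}, for $0\le s\le\beta/2$,
\[
\ell_\infty'(s)=-2\int_{\omega>0}\omega\big(e^{-2s\omega}+e^{s\omega}\big)\big(1-e^{-(\beta-s)\omega}\big)d\mu\le-c .
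\]
For $x\le1/(2C_2)$, Eq.~\eqref{eq:taylor} gives $|\ell_d(s)-\ell_\infty(s)|\le10(2C_2x)^{d+1}\le Cx^2$.

Put $s_1=\epsilon\min\{\beta,\kappa_d\}$ for a small constant $\epsilon$. For $s\le s_1$ we have $x\le\epsilon$ and $x\le s_1$, so $x^2\le\epsilon s_1$. Every $s\le s_1/2$ therefore satisfies
\[
\ell_d(s)-\ell_d(s_1)\ge cs_1-C\epsilon s_1>0 .
\]
Hence $\hat\beta_d>s_1/2$. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}

Detailed balance gives $\int e^{-\beta\omega}d\mu_F=1$ and $\int e^{-2\beta\omega}d\mu_F=\int e^{\beta\omega}d\mu_F=\Tr[F\rho^2F\rho^{-1}]$. This proves the first equality, and it also shows that
\[
\|\sD_FH_{\theta^*}\|_\rho^2=2\int(\cosh\beta\omega-1)\,d\mu_F=2\sum_{j\ge1}\frac{\beta^{2j}}{(2j)!}\big\|[H_u,F]_j\big\|_\rho^2 .
\]
By Theorem~\ref{thm:growth} and $w_j\le n$, the sum is at most $\cosh(C\beta n)$. Its $j$th term is at least $(c_1\beta/\kappa_j)^{2j}$ for a constant $c_1>0$. If $c_1\beta\ge2$, the term with $j=\lfloor c_1\beta n/2\rfloor$ is at least $4^j$. \qed

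\end{document}
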